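# Poisson Flow for Arbitrary Data: Exact Transport and Two-Sided Error Bounds at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson flow generative models draw samples by following electric field lines from a hemisphere of radius $r$ down to the data. Xu, Liu, Tegmark and Jaakkola showed that this recovers a continuous, compactly supported density as $r\to\infty$. We remove all assumptions on the data and determine the error at finite $r$. For every probability measure, the flow can be started at infinity, where it defines an exact transport map. This map is almost everywhere invertible for every density. At every radius we bound the total variation error from above, for all data, and from below, for all densities, by a single truncated-moment functional. Both bounds have explicit constants and optimal dependence on the dimension. For densities, they give necessary and sufficient conditions for each polynomial rate and show that the error is never $o(r^{-2})$.

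## 1 Introduction

Many generative models produce samples by integrating an ordinary differential equation (ODE) from a simple prior to the data [13]. The Poisson flow generative model (**PFGM**) of Xu et al. [1] takes its ODE from electrostatics. The data distribution $\mu$ on $\mathbb R^N$ is a charge on the boundary of a half-space. Particles start uniformly on a hemisphere of radius $r$ and descend along the field lines. Write $\mu_r$ for the law of their landing points. Theorem 1 of [1] states that $\mu_r$ tends to $\mu$ when $N\ge3$ and $\mu$ has a continuous density with compact support. However, this excludes data on manifolds, finite training sets and heavy tails. It also gives no error bound at finite $r$.

We prove the theorem for every $\mu$ and every $N\ge 1$, and replace the limit by a two-sided estimate. For $Y\sim\mu$, let

$$\varepsilon(r)=\mathbb E\min\Big(1,\frac{|Y|^2}{r^2}\Big)+\frac{\big|\mathbb E[Y;\,|Y|<r]\big|}{r}.$$

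By dominated convergence, $\varepsilon(r)\to0$ for every $\mu$. Our main result (Theorem 3) gives, for all $r>0$,

$$\frac1{71}\,\varepsilon(r)\ \le\ \mathrm{TV}(\mu_r,\mu)\ \le\ \frac32\,\varepsilon\Big(\frac r{\sqrt{N+1}}\Big).\tag{1}$$

The upper bound holds for all data, and the lower bound for all data with a density. Each side is attained up to a universal constant in every dimension.

The physical picture is that the correct prior on the hemisphere is the electric flux through it. Two facts turn the gap between the flux and the uniform law into (1). First, although outside charges can push a field line through the hemisphere several times, this hides at most two thirds of the gap. Second, for any density, almost no field lines merge when they land, so the gap survives in the output.

The results also cover PFGM++ [2] with any integer number of augmented dimensions. As applications, we find the leading term of the error, show that the far-field criterion proposed in [1] does not suffice for choosing $r$, and give priors that converge faster.

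## 2 Background and Related Works

**Poisson field.** Fix integers $N,D\ge1$ and put $n=N+D$. PFGM is the case $D=1$. Let $\mu$ be any Borel probability measure on $\mathbb R^N$. For $\tilde x=(x,z)$ with $z>0$, and $\tilde y=(y,0)$, the Poisson field is

$$\mathbf E(\tilde x)=\frac1{S_{n-1}}\int\frac{\tilde x-\tilde y}{|\tilde x-\tilde y|^{n}}\,d\mu(y),$$

where $S_{n-1}$ is the area of the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$. For $D>1$, the variable $z$ is the norm of the augmented coordinates, as in [2]. The *backward ODE* is $d\tilde x/dt=-\mathbf E(\tilde x)$.

Let $\mathbb S_+=\{\theta\in\mathbb R^{N+1}:|\theta|=1,\ \theta_z>0\}$. The prior $\sigma$ on $\mathbb S_+$ is the law of $(\omega_x,|\omega_z|)$ for $\omega$ uniform on $\mathbb S^{n-1}\subset\mathbb R^N\times\mathbb R^D$. Thus $d\sigma=c\,\theta_z^{D-1}dS$ for a constant $c$, and $\sigma$ is uniform when $D=1$. Under $\sigma$, the slope $\theta_x/\theta_z$ has density

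$$\pi(u)=c\,(1+|u|^2)^{-n/2}.$$

We write $\|\alpha\|$ for the total variation norm of a signed measure, and $\mathrm{TV}(\alpha,\beta)=\frac12\|\alpha-\beta\|$.

**Particle dynamics.** The current $J=cS_{n-1}z^{D-1}\mathbf E$ is real analytic and divergence free for $z>0$. Its vertical component $p_z(x):=J_z(x,z)>0$ is the density of $Y+z\xi$, where $\xi\sim\pi$ is independent of $Y$. *Field lines* are therefore the graphs of solutions of

$$\frac{dX_z}{dz}=v(X_z,z),\qquad v=J_x/J_z .$$

A line *lands* at $X_0$ if $X_z\to X_0$ as $z\downarrow0$. It has *direction* $\theta\in\mathbb S_+$ if $X_z/z\to\theta_x/\theta_z$ as $z\to\infty$.

**Transport via ODEs.** The closest results are Theorem 1 of [1] and its counterpart in [2], which treats compactly supported $C^1$ densities and real $D>0$. Neither gives a rate. We take the flux and multipole viewpoints from [1] and the continuity equation for $p_z$ from [2].

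Lee et al. [3] prove exact transport by a Coulomb field from a smooth source to a smooth positive density on a compact manifold of codimension at least two. They note that the hemisphere source of PFGM is outside their scope. Wan et al. [4] prove terminal convergence of Gaussian flow matching under geometric conditions on the data. Electrostatic transport between two datasets and its relation to flow matching are studied in [5, 6]. We know of no earlier two-sided finite-radius bound for the Poisson flow.

**Classical tools.** Measuring families of force lines by Liouville's theorem is familiar from gravitational allocation [7]. Deducing finite length from an integrable current is standard for continuity equations [8]. Our invertibility proof combines Nagumo's uniqueness argument [9] with the unions of cones used in local Fatou theorems [10]. Two-sided bounds by truncated moments have a precedent in the central limit theorem [11].

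## 3 Poisson Flow for Arbitrary Data

We first construct the transport map (Section 3.1) and prove that it is invertible for densities (Section 3.2). We then use both facts to estimate the error at finite radius (Section 3.3).

### 3.1 Starting the backward ODE at infinity

When the support is unbounded, no hemisphere encloses the charge. The hemisphere at infinity is nevertheless a valid starting surface, even for data without any moments.

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $\mathbb R^N$.*

*(a) For every $\theta\in\mathbb S_+$, exactly one field line has direction $\theta$. For $\sigma$-almost every $\theta$ this line lands at a point $T(\theta)$, and $T_\#\sigma=\mu$.*

*(b) For every $r>0$ and $\sigma$-almost every $\theta$, the backward ODE started at $r\theta$ reaches a point $(T_r(\theta),0)$ in finite time, along a path of finite length. As $r\to\infty$, we have $T_r\to T$ in $\sigma$-probability, and $\mu_r:=(T_r)_\#\sigma\to\mu$ in total variation.*

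*Proof sketch.* The current is integrable on bounded sets up to $z=0$, so almost every line lands. A charge at $y$ changes the slope $X_z/z$ appreciably only at heights comparable to $|y|$, and its total effect is bounded independently of $y$. Hence the equation for the slope can be solved from $z=\infty$. The formal proof is in Appendix A.1. ∎

### 3.2 Invertibility of the transport map

The flux-tube argument of [1] treats the field lines as a bijection between the hemisphere and the data. This needs proof, because the field may be unbounded near $z=0$ even for a continuous density.

**Theorem 2.** *Suppose that $\mu$ has a density $p\in L^1(\mathbb R^N)$.*

*(a) The map $T$ is injective on a Borel set of full $\sigma$-measure.*

*(b) If $p$ is continuous with compact support, then $T$ restricts to a homeomorphism from an open set of full $\sigma$-measure onto $\{p>0\}$.*

*Proof sketch.* Almost every line lands inside a cone on which $\|\nabla_xv\|=o(1/z)$. In that cone, the distance between two distinct lines cannot decay faster than $\sqrt z$. But two lines that approach the vertex within the cone are at distance $O(z)$. The formal proof of both parts is in Appendix A.2. ∎

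### 3.3 The error at finite radius

The outward flux of $J$ through $r\mathbb S_+$ has the following signed density with respect to $\sigma$:

$$f_r(\theta)=\mathbb E\,K_{Y/r}(\theta),\qquad K_y(\theta)=\frac{1-\theta_x\cdot y}{(1-2\theta_x\cdot y+|y|^2)^{n/2}}.$$

We call $\Delta_r=\int(1-f_r)_+\,d\sigma$ the *flux deficit*. It can be computed without solving the ODE.

**Theorem 3.** *For every probability measure $\mu$ and every $r>0$,*

$$\mathrm{TV}(\mu_r,\mu)\le\Delta_r\le\tfrac32\,\varepsilon(r/\sqrt n).$$

*If $\mu$ has a density, then also*

$$\mathrm{TV}(\mu_r,\mu)\ge\max\Big\{\frac{\Delta_r}3,\ \frac{\varepsilon(r)}{71}\Big\}.$$

*If $\mu$ has a density and $|Y|\le r$ almost surely, then $\mathrm{TV}(\mu_r,\mu)=\Delta_r$.*

*Proof sketch.* Starting uniformly at radius $r$ induces a law $\nu_r$ on directions at infinity. Counting inward and outward crossings gives $\Delta_r/3\le\mathrm{TV}(\nu_r,\sigma)\le\Delta_r$. The map $T$ cannot increase this distance, and for densities it preserves it by Theorem 2. The moment bounds come from a multipole expansion and a harmonic test function bounded independently of $n$. The formal proof is in Appendix A.3. ∎

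Thus the flux deficit determines the error within a factor of three for every density, radius and dimension.

## 4 Sampling from a Finite Hemisphere

In this section we identify the possible rates (Section 4.1), study the role of the dimension (Section 4.2), and improve the prior (Section 4.3). The proofs are in Appendix A.4.

### 4.1 Effects of tails and centering

**Corollary 1.** *Let $\mu$ have a density, put $e_r=\mathrm{TV}(\mu_r,\mu)$, and let $r\to\infty$.*

1. *For $0<\alpha<2$, we have $e_r=O(r^{-\alpha})$ if and only if $\mathbb P(|Y|>r)=O(r^{-\alpha})$ and, in addition, $\mathbb E[Y;|Y|<r]$ is bounded when $\alpha=1$, or $\mathbb EY=0$ when $\alpha>1$.*
2. *We have $e_r=O(r^{-2})$ if and only if $\mathbb E|Y|^2<\infty$ and $\mathbb EY=0$.*
3. *It is never true that $e_r=o(r^{-2})$.*

### 4.2 Effects of the dimension

For centered data with finite variance, the leading error is the transported quadrupole. This remains true for singular data.

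**Proposition 1.** *Let $\mu$ have mean zero and finite covariance $\Sigma$. Put*

$$Q(\theta)=\frac{n^2}2\theta_x^\top\Sigma\theta_x-\frac n2\operatorname{tr}\Sigma,\qquad V=\Big(\|\Sigma\|_F^2-\frac{(\operatorname{tr}\Sigma)^2}n\Big)^{1/2}.$$

*Then $\|\mu_r-\mu+r^{-2}T_\#(Q\sigma)\|=o(r^{-2})$. If $\mu$ has a density, then*

$$\lim_{r\to\infty}r^2\,\mathrm{TV}(\mu_r,\mu)=\frac12\int|Q|\,d\sigma\in\Big[\frac{nV}{11},\frac{nV}2\Big].$$

For $D=1$ we draw two conclusions.

**(1) Both moment bounds have optimal dependence on the dimension.** For the data in Proposition 1, $r^2\varepsilon(r)\to\operatorname{tr}\Sigma$. An isotropic density has $nV=\sqrt{n/N}\operatorname{tr}\Sigma$, so its error is at most $\varepsilon(r)$ for large $r$. As $\Sigma$ approaches rank one, $V/\operatorname{tr}\Sigma$ tends to $\sqrt{1-1/n}\ge1/\sqrt2$. A density with nearly rank-one covariance therefore has error at least $\varepsilon(r/\sqrt n)/16$ for large $r$.

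**(2) The far-field criterion of [1] does not guarantee a small error.** Appendix A.2 of [1] suggests treating the data as a point charge at distance $r$ once $\kappa=2r^2/(\sqrt N\,\mathbb E|Y|^2)$ is large. Let $\mu$ be uniform on the two balls of radius $1/4$ centered at $\pm e_1$, and take $r=N^{3/8}$ with $N\ge2$. Then

$$\kappa\ge N^{1/4},\qquad\text{but}\qquad\mathrm{TV}(\mu_r,\mu)\ge1-32N^{-1/4}.\tag{2}$$

By Theorem 3, the condition $r^2\gg N\,\mathbb E|Y|^2$ suffices for all centered data.

### 4.3 Faster convergence by moment matching

The $r^{-2}$ barrier comes from the uniform prior. It can be passed by using a few moments of the data.

**Proposition 2.** *Let $\mu$ and $\mu'$ be probability measures on $\{|y|\le R\}$ with the same moments up to degree $k\ge1$, and let $r\ge\sqrt nR>0$. Let $f'_r$ be the flux density of $\mu'$. Then $f'_r\sigma$ is a probability measure, and the sampler $T_r$ of $\mu$ satisfies*

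$$\mathrm{TV}\big((T_r)_\#(f'_r\sigma),\mu\big)\le2\big(\sqrt nR/r\big)^{k+1}.$$

To sample this prior, draw a point from $\mu'$ and follow a uniformly random ray in $\mathbb R^n$ until it meets the sphere of radius $r$ (Lemma 4).

## 5 Conclusion

The Poisson flow transports the hemisphere at infinity exactly onto any data distribution, and it is almost everywhere invertible for any density. For densities, its error at finite radius is the flux deficit up to a factor of three. Truncated moments bound this error on both sides, which determines the attainable polynomial rates and the worst-case dependence on the dimension.

# Appendix

## A Proofs

### A.1 Formal Proof of Theorem 1

We begin with three lemmas on field lines and two on flux. Fix $R>0$ with $\mathbb P(|Y|\le R)\ge1/2$.

**Lemma 1.** *Every field line is defined for all $z\in(0,\infty)$. Let $X_z(a)$ be the line through $(a,1)$. Then $a\mapsto X_z(a)$ is a diffeomorphism of $\mathbb R^N$, and*

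$$p_z(X_z(a))\det\nabla X_z(a)=p_1(a).\tag{3}$$

*Proof.* Put $\rho=|x|+R+z$ and $k(y)=|\tilde x-\tilde y|^{-n}$, so that $\int k\,d\mu\ge\rho^{-n}/2$. Splitting the integral at $|\tilde x-\tilde y|=\rho$ gives

$$\int|x-y|\,k\,d\mu\le\rho\int k\,d\mu+\rho^{1-n}\le3\rho\int k\,d\mu .$$

Thus $|v|\le3\rho/z$. Since $v$ is smooth with linear growth in $x$, its flow exists on $(0,\infty)$ and consists of diffeomorphisms. By Liouville's formula and $\nabla\cdot J=0$, the left side of (3) is constant in $z$. ∎

We call $a$ the *label* of the line, and choose a random line by drawing $a\sim p_1$. By (3), $X_z$ then has the law of $Y+z\xi$.

**Lemma 2.** *Almost every line lands, and its part below height $1$ has finite length and takes finite time under the backward ODE. The landing point has law $\mu$.*

*Proof.* Let $\mathcal C_L=\{|x|\le L,\ 0<z\le1\}$. We have $|J(\tilde x)|\le c\int|\tilde x-\tilde y|^{-N}d\mu(y)$. The integral of $|\tilde x-\tilde y|^{-N}$ over $\mathcal C_L\subset\mathbb R^{N+1}$ is bounded uniformly in $y$. Hence

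$$\mathbb E\int_0^1\mathbf 1_{\{|X_z|\le L\}}\Big(|v|+\frac1{\mathbf E_z}\Big)(X_z,z)\,dz=\int_{\mathcal C_L}\big(|J_x|+cS_{n-1}z^{D-1}\big)\,d\tilde x<\infty .$$

So almost every line spends finite length and finite time in every $\mathcal C_L$.

Suppose such a line visits some $\mathcal C_L$ at arbitrarily small heights. It can travel between $|x|=L$ and $|x|=L+1$ only finitely often. It therefore stays in $\mathcal C_{L+1}$ for small $z$, and lands with finite length and time.

The only alternative is $|X_z|\to\infty$ as $z\downarrow0$. This has probability zero, because $X_z$ converges in law to $\mu$. The same convergence gives $X_0\sim\mu$. ∎

**Lemma 3.** *Each $\theta\in\mathbb S_+$ is the direction of exactly one line, whose label depends continuously on $\theta$. The random line almost surely has a direction, and this direction has law $\sigma$. For fixed $\theta$ and all large $r$, the line through $r\theta$ has a direction $\Phi_r(\theta)$, and $\Phi_r(\theta)\to\theta$.*

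*Proof.* The slope $w=X_z/z$ solves

$$w'=F(w,z),\qquad F(w,z)=-\frac1{z^2}\,\frac{\mathbb E[Y\,\pi(w-Y/z)]}{\mathbb E[\pi(w-Y/z)]}.\tag{4}$$

Fix $A>1$, and let $|w|\le A$ and $z\ge R$. The expectation in the denominator is bounded below by a positive constant. Also $\pi(w-u)+|\nabla\pi(w-u)|$ is at most a constant times $(1+|u|)^{-n}$. Therefore

$$|F|+\|\nabla_wF\|\le C_A\,\eta(z),\qquad\eta(z)=\mathbb E\Big[\frac{|Y|}{z^2}\Big(1+\frac{|Y|}z\Big)^{-n}\Big].$$

The substitution $s=|Y|/z$ gives $\int_0^\infty\eta\,dz\le\int_0^\infty(1+s)^{-n}ds\le1$, with no moment assumption.

Put $\beta(z)=C_A\int_z^\infty\eta$ and choose $z_*\ge R$ with $\beta(z_*)\le1/2$. For $|u|\le A-1$, the map

$$w\mapsto u-\int_z^\infty F(w(s),s)\,ds$$

is a $\frac12$-contraction on continuous paths $[z_*,\infty)\to\{|w|\le A\}$. Its fixed point is a line with limiting slope $u$, and is $2$-Lipschitz in $u$. Any line with this limiting slope solves the same fixed-point problem after $z_*$ is increased. Since $A$ is arbitrary, the first claim follows.

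Next suppose $|w(z_0)|\le A-1$ at some $z_0\ge z_*$. Then $w$ stays in $\{|w|\le A\}$ above $z_0$ and converges to a limit within $\beta(z_0)$ of $w(z_0)$. Taking $z_0=r\theta_z$ proves the last claim.

Finally, for the random line, $w(z_0)$ has the law of $\xi+Y/z_0$. Letting $z_0\to\infty$ and then $A\to\infty$ shows that the limiting slope exists almost surely and has law $\pi$. ∎

From now on we identify lines with their directions, up to null sets. The kernel $K_y$ depends only on $\theta_x$. In computations with $K_y$ we may thus regard $\sigma$ as the uniform law on $\mathbb S^{n-1}$ and $y$ as a point of $\mathbb R^N\times\{0\}\subset\mathbb R^n$.

**Lemma 4.** *If $|y|<1$, then $K_y\sigma$ is the law of the point where a uniformly random ray from $y$ meets $\mathbb S^{n-1}$. If $|y|\ge1$, then $\int(K_y)_\pm\,d\sigma\le1/2$. In particular, $\|K_y\|_{L^1(\sigma)}\le1$ for all $y$.*

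*Proof.* The map $\theta\mapsto(\theta-y)/|\theta-y|$ has Jacobian $|\theta\cdot(\theta-y)|/|\theta-y|^n=|K_y(\theta)|$. If $|y|<1$, it is a bijection of the sphere and $K_y>0$.

Now let $|y|\ge1$. A ray enters and leaves the ball at most once, so the map is injective on each of $\{K_y>0\}$ and $\{K_y<0\}$. Its image lies in the half-sphere $\{\omega\cdot y\le0\}$. ∎

**Lemma 5.** *For each $r>0$, the direction $\Phi_r(\theta)$ exists for $\sigma$-almost every $\theta$, and $\nu_r:=(\Phi_r)_\#\sigma\ll\sigma$. There is a Borel set $I_r$ with*

$$(\Phi_r)_\#(f_r\sigma)=\mathbf 1_{I_r}\sigma .\tag{5}$$

*The distance $\delta_r=\mathrm{TV}(\nu_r,\sigma)$ satisfies*

$$\max\big\{\tfrac13\Delta_r,\ \tfrac12\mathbb P(|Y|\ge r)\big\}\le\delta_r\le\Delta_r,$$

*and $\delta_r=\Delta_r$ if $|Y|\le r$ almost surely.*

*Proof.* Let $a(\theta)$ be the label of the line through $r\theta$. This is a smooth function of $\theta$. In the coordinates $(a,z)$ we have $J=p_z\,\partial_z$, so by (3) the flux form of $J$ is $\pm p_1(a)\,da$. Restricting this form to the hemisphere gives

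$$p_1(a(\theta))\,|\operatorname{Jac}a(\theta)|\,dS=|f_r|\,d\sigma.$$

By the area formula, for every Borel set $W\subset\mathbb S_+$,

$$\int_W|f_r|\,d\sigma=\mathbb E\,\#\{\text{points of }rW\text{ on the random line}\}.\tag{6}$$

The function $f_r$ is real analytic on the connected set $\mathbb S_+$ and positive at the pole $\theta_x=0$. It is therefore nonzero almost everywhere. By (6), a null set of lines meets the hemisphere in a $\sigma$-null set. Together with Lemma 3, this proves the first sentence.

Apply (6) to $W=\{f_r=0\}$ and to $W=\mathbb S_+$. It shows that almost every line meets the hemisphere only transversally and only finitely often. Let $k_+$ and $k_-$ count its outward and inward crossings. By (6),

$$(\Phi_r)_\#\big((f_r)_\pm\sigma\big)=k_\pm\sigma.$$

Crossings alternate, and every line is outside the ball for $z>r$. Hence $k_+-k_-\in\{0,1\}$, which proves (5).

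For the upper bound, (5) gives, for every Borel set $B$,

$$\nu_r(B)-\sigma(B)\le\int_{\Phi_r^{-1}(B)}(1-f_r)\,d\sigma\le\Delta_r .$$

For the lower bounds, put $\lambda=\mathbb P(|Y|\ge r)$ and $b=\int(f_r)_-\,d\sigma$. Lemma 4 gives $b\le\lambda/2$ and $\int(f_r)_+\,d\sigma\le1-\lambda/2$. The set $\{k_+\ge1\}$ has $\nu_r$-measure one and $\sigma$-measure at most $\int(f_r)_+\,d\sigma$. Thus

$$\delta_r\ge\lambda/2\ge b.$$

Now let $W=\{f_r<1\}$, and let $B$ be the set of lines that meet $rW$. This set is Borel because $W$ is a countable union of compact sets. We have $\nu_r(B)\ge\sigma(W)$, while (6) gives $\sigma(B)\le\int_W|f_r|\,d\sigma$. Hence

$$\delta_r\ge\int_W(1-|f_r|)\,d\sigma=\Delta_r-2b\ge\Delta_r-2\delta_r .$$

If $|Y|\le r$ almost surely, then $f_r\ge0$. So $b=0$ and $\delta_r=\Delta_r$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 2 and 3. The map $T$ is Borel, being a pointwise limit of continuous maps.

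Since $\nu_r\ll\sigma$, Lemma 2 applies to the line through $r\theta$ for almost every $\theta$. Moreover $T_r=T\circ\Phi_r$ and $\mu_r=T_\#\nu_r$. Consequently,

$$\mathrm{TV}(\mu_r,\mu)\le\delta_r\le\Delta_r\le\mathbb E\|K_{Y/r}-1\|_{L^1(\sigma)}.\tag{7}$$

The right side tends to zero by Lemma 4 and dominated convergence.

Given $s>0$, Lusin's theorem provides a continuous map $T'$ that equals $T$ outside a set $B$ with $\sigma(B)<s$. Then

$$\sigma(|T_r-T|>s)\le\sigma(B)+\nu_r(B)+\sigma(|T'\circ\Phi_r-T'|>s).$$

By (7) and Lemma 3, the upper limit of the right side is at most $2s$. Thus $T_r\to T$ in probability. ∎

### A.2 Formal Proof of Theorem 2

In this subsection $\mu$ has a density $p$. Write $\psi_z(x)=z^{-N}\psi(x/z)$ and $q(u)=u\,\pi(u)$. Then

$$p_z=\pi_z*p,\qquad J_x=q_z*p,\qquad z\nabla_xp_z=(\nabla\pi)_z*p,\qquad z\nabla_xJ_x=(\nabla q)_z*p.\tag{8}$$

The kernels $\pi$, $\nabla\pi$ and $\nabla q$ are $O((1+|u|)^{-N-1})$. The last two have integral zero by the divergence theorem, since $\pi$ and $q$ are $O(|u|^{-N})$.

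We use the following classical fact [10, Ch. II, Theorem 4]. For $p\in L^1(\mathbb R^N)$ and almost every $x_0$, the truncated Riesz transform

$$\int_{|x_0-y|>z}\frac{x_0-y}{|x_0-y|^{N+1}}\,p(y)\,dy\tag{9}$$

has a finite limit as $z\downarrow0$.

**Lemma 6.** *For $\mu$-almost every $x_0$, the number $M(x_0)=\limsup_{z\downarrow0}|v(x_0,z)|$ is finite, and for every $A>0$,*

$$\limsup_{z\downarrow0}\sup_{|x-x_0|\le Az}|v(x,z)|\le M(x_0),\qquad\lim_{z\downarrow0}\sup_{|x-x_0|\le Az}z\|\nabla_xv(x,z)\|=0 .$$

*Proof.* Let $x_0$ be a Lebesgue point of $p$ at which $p(x_0)>0$ and (9) converges. Let $m(s)$ be the average of $|p-p(x_0)|$ over the ball $B(x_0,s)$. Then $m$ is bounded and $m(s)\to0$ as $s\downarrow0$. If $|\psi(u)|\le C(1+|u|)^{-N-1}$, summing over dyadic annuli gives

$$\sup_{|x-x_0|\le Az}\Big|\psi_z*p(x)-p(x_0)\int\psi\Big|\le C_A\sum_{j\ge0}2^{-j}m(2^jz)\longrightarrow0 .\tag{10}$$

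By (8), uniformly in each cone we have $p_z\to p(x_0)$, $z\nabla_xp_z\to0$ and $z\nabla_xJ_x\to0$.

Next we show that $J_x(x_0,z)$ stays bounded. If $D\ge2$, apply (10) to $q$. If $D=1$, apply it to $q(u)-c\,u|u|^{-N-1}\mathbf 1_{\{|u|>1\}}$ and use the convergence of (9).

Since $z\nabla_xJ_x\to0$, the current $J_x$ is then bounded near the vertex of each cone. The quotient rule gives $z\nabla_xv\to0$ there. Integrating along horizontal segments gives $v(x,z)-v(x_0,z)\to0$ uniformly in the cone, which completes the proof. ∎

**Lemma 7.** *Almost every line satisfies $|X_z-X_0|=O(z)$ as $z\downarrow0$.*

*Proof.* For $A,h>0$, define the closed set

$$G_{A,h}=\{x_0:\ |v(x,z)|\le A\text{ whenever }0<z\le h\text{ and }|x-x_0|<2Az\}.$$

Since $X_z$ has the law of $Y+z\xi$,

$$\mathbb P\big(\operatorname{dist}(X_z,G_{A,h})\le Az\big)\ge\mu(G_{A,h})\,\mathbb P(|\xi|\le A).$$

By the reverse Fatou lemma, with at least this probability there are infinitely many integers $j$ and points $x_j\in G_{A,h}$ such that $|X_{1/j}-x_j|\le A/j$.

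Take such a $j>1/h$ and follow the line upward from height $1/j$ to height $h$. Its horizontal speed is at most $A$ while it stays in the cone $|x-x_j|<2Az$. Hence it never leaves that cone, and

$$|X_z-x_j|\le Az\qquad(1/j\le z\le h).$$

Since $x_j\to X_0$, we obtain $|X_z-X_0|\le Az$ for all $z\le h$.

Lemma 6 gives $\lim_{h\downarrow0}\mu(G_{A,h})\ge\mu(M<A)$. Letting $h\downarrow0$ and then $A\to\infty$ proves the claim. ∎

**Proof of Theorem 2(a).** Restrict to a Borel set of lines, of full measure, that satisfy Lemma 7 and land at points satisfying Lemma 6. Suppose two of them land at the same point, and let $d(z)$ be their distance at height $z$.

For some $A$ and small $h$, both lines lie in the same cone of aperture $A$ for $z\le h$, and $\|\nabla_xv\|\le1/(2z)$ there. The horizontal sections of the cone are convex, so Grönwall's inequality gives

$$d(h)\le(h/z)^{1/2}d(z)\le2A\sqrt{hz}.$$

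Letting $z\downarrow0$ shows that the two lines coincide. ∎

An injective Borel map between these spaces has a Borel inverse on its image, by the Lusin–Souslin theorem. Thus, whenever $\mu$ has a density,

$$\|T_\#\alpha\|=\|\alpha\|\quad\text{for every finite signed measure }\alpha\ll\sigma.\tag{11}$$

**Proof of Theorem 2(b).** We first control the full gradient of $J$. We have $z\partial_z\psi_z=-(\nabla\cdot(u\psi))_z$. The kernel $\nabla\cdot(u\pi)$ is integrable with integral zero. So is the odd kernel

$$\nabla\cdot(u\,q_i)=u_i\pi(u)\Big(1-D+\frac n{1+|u|^2}\Big).$$

The density $p$ is bounded and uniformly continuous. With (8), this shows that $J_z\to p$ and $z\|\nabla J\|\to0$ uniformly in $x$ as $z\downarrow0$. Compact support also gives

$$|J|\le c\int|\tilde x-\tilde y|^{-N}p(y)\,dy\le C\log(2/z)\qquad(z\le1).$$

Take a ball $B$ on which $p\ge2m$ for some $m>0$, and let $B'$ be the concentric ball of half the radius. Choose $h\le1$ such that $J_z\ge m$ and $\|\nabla J\|\le m/(2z)$ on $B\times(0,h]$.

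Parametrize lines by $d\tilde x/dt=J$, starting at time $0$ from a point of $B'\times[0,h/2]$. A start at height zero means a line that lands at that point; its time from the plane is finite because $J_z\ge m$. While such a trajectory stays in $B\times(0,h]$, its height is at least $mt$. Its displacement is therefore at most

$$\ell(t)=\int_0^tC\log\frac2{ms}\,ds=o(\sqrt t).$$

So all these trajectories stay in $B\times(0,h]$ up to a common time $\tau>0$. The distance $d$ between two of them satisfies $d'\le d/(2t)$, and hence

$$d(t)\le(t/s)^{1/2}\big(d(0)+2\ell(s)\big)\qquad(0<s\le t\le\tau).$$

This inequality shows that the trajectories from $(x_0,z_0)$ converge as $z_0\downarrow0$, locally uniformly in $t>0$, to a line landing at $x_0$. It also shows that this line is unique and that its label is continuous in $x_0\in B'$.

Since the support is bounded, (4) gives $|F|\le C/z^2$ everywhere. So every line has a direction, and the direction is continuous in the label. We obtain a continuous map $\Theta:\{p>0\}\to\mathbb S_+$ with $T\circ\Theta=\mathrm{id}$. By invariance of domain, $\Theta$ is a homeomorphism onto an open set. This set is $T^{-1}(\{p>0\})$, which has $\sigma$-measure one. ∎

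### A.3 Multipole Expansion and Formal Proof of Theorem 3

We work on $\mathbb S^{n-1}$ and write $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(\sigma),L^2(\sigma)$.

We use the zonal harmonics $Z_j(\theta,y)$ [12, Ch. 5]. Each is a homogeneous polynomial of degree $j$ in $y$ and a spherical harmonic of degree $j$ in $\theta$. For a homogeneous harmonic polynomial $H_k$ of degree $k$, the integral $\int H_kZ_j(\cdot,y)\,d\sigma$ equals $H_k(y)$ if $j=k$ and zero otherwise. Moreover, for $|y|<1$,

$$\sum_{j\ge0}Z_j(\theta,y)=\frac{1-|y|^2}{|\theta-y|^n},\qquad\|Z_j(\cdot,y)\|_2^2=d_j|y|^{2j},\qquad\sum_{j\ge0}d_js^j=\frac{1+s}{(1-s)^{n-1}}.$$

In particular, $Z_0=1$, $Z_1=n\,\theta\cdot y$ and $d_1=n$.

**Lemma 8.** *For $|y|<1$,*

$$K_y=1+\sum_{j\ge1}c_jZ_j(\cdot,y),\qquad c_j=\frac{j+n-2}{2j+n-2}\in[\tfrac12,1].$$

*If $|y|\le n^{-1/2}$ and $k\ge1$, the sum of the terms with $j>k$ has $L^2$ norm at most $2(\sqrt n|y|)^{k+1}$.*

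*Proof.* Put $P=(1-|y|^2)/|\theta-y|^n$ and $G=|\theta-y|^{2-n}$. Then $2K_y=P+G$. If $n=2$, we have $G=1$. If $n>2$, differentiation gives $G+\frac2{n-2}\,y\cdot\nabla_yG=P$, so the part of $G$ of degree $j$ is $\frac{n-2}{2j+n-2}Z_j$. This proves the expansion in both cases.

By orthogonality, the squared norm of the tail is at most $(n|y|^2)^{k+1}$ times

$$\sum_{j\ge2}d_jn^{-j}=\Big(1+\frac1n\Big)\Big(1+\frac1{n-1}\Big)^{n-1}-2\le\frac{3e}2-2<4.\qquad∎$$

**Lemma 9.** *There is a function $H$ on $\mathbb S^{n-1}$ with $|H|\le\sqrt e$ such that, for all $y\in\mathbb R^N$ with $|y|<1$,*

$$\int H\,(K_y-1)\,d\sigma\ge|y|^2/4 .$$

*Proof.* Write points of $\mathbb R^n$ as $(x',s)$, where $s$ is the last augmented coordinate. Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{n-1}$, and set

$$H(x',s)=\cos\big(\sqrt{n-1}\,s\big)\ \mathbb E\cosh\big(\sqrt{n-1}\,\zeta\cdot x'\big).$$

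This function is harmonic on $\mathbb R^n$. For $j\ge1$,

$$\mathbb E(\zeta\cdot x')^{2j}=\frac{(2j-1)!!\,|x'|^{2j}}{(n-1)(n+1)\cdots(n+2j-3)}\le\frac{(2j-1)!!\,|x'|^{2j}}{(n-1)^j}.$$

Summing the series for $\cosh$ gives $|H|\le e^{|x'|^2/2}\le\sqrt e$ on the sphere.

The homogeneous parts $H_j$ of $H$ are harmonic, and their sum converges uniformly on the closed unit ball. On the plane $s=0$ they are all nonnegative, and $H_2(y)=|y|^2/2$. By Lemma 8, the integral in the statement equals $\sum_{j\ge1}c_jH_j(y)\ge|y|^2/4$. ∎

**Proof of Theorem 3.** Put $U=Y/r$.

*Upper bound.* The first inequality is in (7). For the second, let $\rho=n^{-1/2}$ and $m=\mathbb E[U;|U|<\rho]$. By Lemma 8 with $k=1$,

$$1-f_r=-(n-1)\,\theta\cdot m-\mathcal R+\mathbb E[1-K_U;\,|U|\ge\rho],$$

where $\int\mathcal R\,d\sigma=0$ and $\|\mathcal R\|_2\le2n\,\mathbb E[|U|^2;|U|<\rho]$.

For a function of mean zero, the integral of its positive part is at most half its $L^2$ norm. We also have $\|\theta\cdot m\|_2=|m|/\sqrt n$, and Lemma 4 gives $\int(1-K_y)_+\,d\sigma\le3/2$ for all $y$. Hence

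$$\Delta_r\le\frac{\sqrt n}2|m|+n\,\mathbb E[|U|^2;|U|<\rho]+\frac32\mathbb P(|U|\ge\rho)\le\frac32\,\varepsilon(r/\sqrt n).$$

*Lower bound.* Let $\mu$ have a density. By (11), $\mathrm{TV}(\mu_r,\mu)=\delta_r$. Lemma 5 then gives the bound $\Delta_r/3$ and the case of equality. It also gives $\lambda:=\mathbb P(|U|\ge1)\le2\delta_r$.

Let $g=\mathbb E[K_U-1;|U|<1]$. This function has mean zero, and

$$-g\le(1-f_r)+\mathbb E[K_U;|U|\ge1].$$

By Lemmas 4 and 5,

$$\|g\|_1=2\int g_-\,d\sigma\le2\Delta_r+\lambda\le8\delta_r .$$

Integrate $g$ against $\theta$, using Lemma 8, and against $H$, using Lemma 9. This gives

$$\frac{n-1}n\big|\mathbb E[U;|U|<1]\big|\le8\delta_r,\qquad\frac14\mathbb E[|U|^2;|U|<1]\le8\sqrt e\,\delta_r .$$

Since $n\ge2$, adding the three contributions to $\varepsilon(r)$ yields

$$\varepsilon(r)\le(2+16+32\sqrt e)\,\delta_r\le71\,\delta_r.\qquad∎$$

### A.4 Proofs for Section 4

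**Proof of Corollary 1.** By Theorem 3, $e_r=O(r^{-\alpha})$ if and only if $\varepsilon(r)=O(r^{-\alpha})$. We have

$$\mathbb P(|Y|>r)\le\mathbb E\min(1,|Y|^2/r^2)=r^{-2}\int_0^r2s\,\mathbb P(|Y|>s)\,ds .$$

So for $\alpha<2$, the first term of $\varepsilon$ is $O(r^{-\alpha})$ exactly when the tail is.

Assume this tail bound. It remains to decide when $\mathbb E[Y;|Y|<r]=O(r^{1-\alpha})$. For $\alpha<1$, this follows by integrating the tail. For $\alpha=1$, it is the stated condition. For $\alpha>1$, the truncated mean equals $\mathbb EY+O(r^{1-\alpha})$, so the condition is $\mathbb EY=0$.

Next,

$$r^2\varepsilon(r)\ge\mathbb E\min(r^2,|Y|^2)\uparrow\mathbb E|Y|^2>0.$$

This proves item 3 and the necessity of finite variance in item 2. With finite variance, the truncated mean is $\mathbb EY+o(1/r)$. Thus $r^2\varepsilon(r)$ tends to $\mathbb E|Y|^2$ if $\mathbb EY=0$, and to infinity otherwise. ∎

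**Proof of Proposition 1.** Taylor expansion gives

$$K_y(\theta)=1+(n-1)\,\theta_x\cdot y+\frac{n^2}2(\theta_x\cdot y)^2-\frac n2|y|^2+\mathcal R_y(\theta),$$

with $\|\mathcal R_y\|_1\le C_n\min(|y|^3,|y|^2)$. For $|y|>1/2$, this bound follows from $\|K_y\|_1\le1$. By dominated convergence, $r^2(f_r-1)\to Q$ in $L^1(\sigma)$.

Since $\int Q\,d\sigma=0$, equation (5) gives $\sigma(I_r^c)=\int(1-f_r)\,d\sigma=o(r^{-2})$. Using (5) again, we obtain in total variation norm

$$\nu_r-\sigma=(\Phi_r)_\#\big((1-f_r)\sigma\big)-\mathbf 1_{I_r^c}\sigma=-r^{-2}(\Phi_r)_\#(Q\sigma)+o(r^{-2}).$$

By Lemma 3 and (7),

$$\|(\Phi_r)_\#(Q\sigma)-Q\sigma\|\le\|Q-Q\circ\Phi_r\|_1+2\delta_r\sup|Q|\longrightarrow0 .$$

Pushing forward by $T$ proves the expansion. For a density, (11) then gives the limit $\frac12\int|Q|\,d\sigma$.

To estimate this limit, let $A=\operatorname{diag}(\Sigma,0_D)-(\operatorname{tr}\Sigma/n)I_n$. Then $\operatorname{tr}A=0$ and $\|A\|_F=V$, and $Q=\frac{n^2}2\theta^\top A\theta$ on $\mathbb S^{n-1}$. Let $\gamma$ be standard Gaussian in $\mathbb R^n$ and put $W=\gamma^\top A\gamma$. Polar coordinates give $\frac12\int|Q|\,d\sigma=\frac n4\mathbb E|W|$. Diagonalizing $A$ gives

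$$\mathbb EW^2=2V^2,\qquad\mathbb EW^4=12V^4+48\operatorname{tr}A^4\le60V^4 .$$

By Hölder's inequality, $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. Hence $\sqrt{2/15}\,V\le\mathbb E|W|\le\sqrt2\,V$, which implies the stated range. ∎

**Proof of (2).** Here $|Y|\le5/4<r$. This gives the bound on $\kappa$. By Theorem 3, it also gives $\mathrm{TV}(\mu_r,\mu)=\mathrm{TV}(f_r\sigma,\sigma)$.

Let $B=\{|\theta_1|\ge1/(4r)\}$. Chebyshev's inequality gives $\sigma(B)\le16r^2/n$. By Lemma 4, under $f_r\sigma$ we can write $\theta_1=Y_1/r+L\omega_1$, where $\omega$ is uniform on the sphere and $0\le L\le2$. Since $|Y_1|\ge3/4$, the event $B$ can fail only if $|\omega_1|>1/(4r)$. This has probability at most $16r^2/n$. The distance is therefore at least $1-32r^2/n\ge1-32N^{-1/4}$. ∎

**Proof of Proposition 2.** Since $r>R$, Lemma 4 shows that $f_r\sigma$ and $f'_r\sigma$ are probability measures. Thus $\sigma(I_r)=1$ in (5), and $(T_r)_\#(f_r\sigma)=\mu$. The error is therefore at most $\frac12\|f_r-f'_r\|_2$.

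In the expansion of Lemma 8, the terms of degree at most $k$ cancel because the moments agree. Each of the two remaining tails has norm at most $2(\sqrt nR/r)^{k+1}$. ∎

## B Limitations and Future Directions

Our results concern the exact field and integer $D$. They do not account for learning error or discretization.

The lower bound in Theorem 3 cannot hold for all singular data. For example, a point mass away from the origin is sampled exactly at every radius, although $\varepsilon(r)>0$. For centered singular data with finite variance, Proposition 1 shows that the error is $o(r^{-2})$ exactly when $T_\#(Q\sigma)=0$. We leave a geometric description of this cancellation open.
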